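# The price of an exact significance level in testing hypotheses on moments of a discrete mixture with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald-type tests on moments of the components of a mixture with known varying concentrations have the prescribed level only asymptotically. For observations with finitely many values, we find what is lost if the level must be exactly α under every null distribution. We determine all exponential rates of decay of the second-type error that such randomized tests can have. We assume that the concentrations have a limit distribution with nonsingular Gram matrix, and that either the alternatives have full support or the sample consists of finitely many groups of positive limiting proportions. The rates are given by Rényi divergences from *complex-valued* solutions of the null equations. They can be strictly smaller than the Kullback–Leibler rate, and in general no exact test has the best rate at all alternatives.

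## 1 Introduction

Mixture models describe samples in which the subpopulation of a subject is not recorded. In a mixture with varying concentrations (MVC), the observations $\xi_1,\dots,\xi_N$ are independent, and

$$\mathsf P\{\xi_j=x\}=\sum_{m=1}^M p_j^mF_m(x),\qquad x\in\mathfrak X. \tag{1}$$

The concentration vectors $p_j=(p_j^1,\dots,p_j^M)$ are known and may depend on $N$. The component distributions $F_m$ are unknown. The model has been applied to gene expression data [10] and to survey answers on a ten-point scale [4]. In this paper $\mathfrak X$ is finite, as in the second application.

In [4], Doronin and Maiboroda construct a Wald-type test for any smooth relation between moments of the components. Their Theorem 5 states that its first-type error tends to α. Other asymptotic procedures for moments in MVC are given in [1, 10, 11].

Can the limit in that theorem be replaced by an equality for every $N$, and at what cost in power? Tests with this property are called similar. We measure power by the exponent of the second-type error at a fixed alternative. Stein's lemma bounds this exponent by the Kullback–Leibler divergence from the null hypothesis. For a multinomial sample, likelihood ratio tests of the kind studied in [6] attain the bound at all alternatives at once, but they need not be similar.

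We prove the counterpart of Stein's lemma for similar tests, under the assumptions stated in the abstract. The lower bound on the error holds for every sample size, and its exponent is attained by tests that are also exactly unbiased. Each of the three types of hypotheses used as examples in [4] can suffer a strict loss. A polynomial hypothesis suffers no loss near its regular points of full support.

The closest earlier work is by Linnik [9], who described similar tests in exponential families with polynomial constraints by means of ideals of holomorphic functions and Cartan's theorems. The idea of passing to the complex null set comes from there. The existence of nontrivial exact tests is studied in [14], and that of unbiased multinomial tests in [12]. We do not know of an earlier determination of the error exponents of similar tests for general hypotheses, even for one multinomial sample.

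Two further ingredients are borrowed. For real null distributions, our lower bound is the usual converse in terms of Rényi divergences (cf. [2]). Extension of polynomials from a subvariety with subexponential loss is a standard tool in arithmetic geometry (see, e.g., [13]).

Section 2 states the problem, and Section 3 gives the lower bound. Tests attaining it are described in Section 4. Section 5 computes examples. Proofs of the theorems are in the Appendix.

## 2 Problem setting

Let $\Theta$ be the set of tuples $F=(F_1,\dots,F_M)$ of probability vectors on $\mathfrak X$, and let $\Theta_+$ consist of the tuples with positive entries. For a tuple $z=(z_1,\dots,z_M)$ of complex vectors, put $z_p=\sum_m p^mz_m$. Thus $\xi_j$ has distribution $F_{p_j}$.

For a complex vector $u$, we write $|u|$ for the vector of moduli, $\|u\|=\sum_x|u(x)|$, and $\hat u=|u|/\|u\|$. Entropy is denoted by $H$ and the Kullback–Leibler divergence by $\mathrm{KL}$.

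The null hypothesis is any nonempty set $\Theta_0\subset\Theta$. In [4] it has the form

$$T\Big(\sum_xg_1(x)F_1(x),\dots,\sum_xg_K(x)F_K(x)\Big)=0\in\mathbb R^L. \tag{2}$$

A test is a function $\pi_N:\mathfrak X^N\to[0,1]$, the probability of rejection. Put $\beta_N(F)=1-\mathsf E_F\pi_N$ and fix $\alpha\in(0,1)$. The test is *similar* if $\mathsf E_F\pi_N=\alpha$ for all $F\in\Theta_0$. A similar test is *unbiased* if also $\mathsf E_F\pi_N\ge\alpha$ on $\Theta$.

Let $\mathcal A\subset\Theta$. A sequence of tests *attains* a function $J:\mathcal A\to[0,\infty)$ if

$$\liminf_{N\to\infty}\,-N^{-1}\log\beta_N(F)\ge J(F)\quad\text{for all }F\in\mathcal A.$$

The *complex null set* $V$ is the set of common zeros in $(\mathbb C^{\mathfrak X})^M$ of all polynomials that vanish on $\Theta_0$. Every $z\in V$ has $\sum_xz_m(x)=1$, so $\|z_p\|\ge1$.

If a polynomial map sends a nonempty open subset of $\mathbb R^d$ into $\Theta_0$, then it sends all of $\mathbb C^d$ into $V$. This identifies $V$ in the examples below. On a three-point scale, a complex vector with sum 1 is a polynomial function of its formal mean $\mu$ and variance $\sigma^2$.

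**Example 1.** Let $M=2$, $\mathfrak X=\{0,1,2\}$, and $H_0:\mu_1=\mu_2$. Then $V$ consists of all pairs of complex vectors with sum 1 and equal means.

**Example 2.** In the same setting let $H_0:\sigma_1^2=\sigma_2^2$. Then $V$ consists of all such pairs with equal variances.

**Example 3.** Let $M=3$, $\mathfrak X=\{0,1\}$, and $H_0:F_1=F_2$. Then $V$ consists of all triples of complex vectors with sum 1 and $z_1=z_2$.

**Example 4.** Let $M=2$, $\mathfrak X=\{-1,0,1\}$, and $H_0:\mu_1/\sigma_1=\mu_2/\sigma_2$, where $\sigma_m>0$. The pair with means $c\sigma_m$ and variances $\sigma_m^2$ is a polynomial function of $(c,\sigma_1,\sigma_2)$. Changing the sign of $\sigma_2$ shows that $V$ contains every $F$ with $\mu_1/\sigma_1=-\mu_2/\sigma_2$.

## 3 Lower bound for the second-type error

Let $P^1,\dots,P^k$ be probability vectors, $\lambda\in[0,\infty)^k$, and $|\lambda|=\sum_i\lambda_i$. For a complex vector $u$ with sum 1, define

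$$\ell_\lambda(u;P^1,\dots,P^k)=\log\sum_{x:\,u(x)\ne0}|u(x)|^{1+|\lambda|}\prod_{i=1}^kP^i(x)^{-\lambda_i},$$

with $0^0=1$ and $1/0=\infty$. If $k=1$ and $u$ is a probability vector, then $\ell_\lambda/\lambda$ is the Rényi divergence of order $1+\lambda$. Jensen's inequality gives

$$\ell_\lambda(u;P^1,\dots,P^k)\ge(1+|\lambda|)\log\|u\|+\sum_i\lambda_i\,\mathrm{KL}(\hat u\,\|\,P^i). \tag{3}$$

**Theorem 1.** *Let $N$ and the concentrations be arbitrary, and let $\pi_N$ be similar. Then for all $z\in V$, $F^1,\dots,F^k\in\Theta$ and $\lambda\in[0,\infty)^k$,*

$$\prod_{i=1}^k\beta_N(F^i)^{\lambda_i}\ge(1-\alpha)^{1+|\lambda|}\exp\Big\{-\sum_{j=1}^N\ell_\lambda\big(z_{p_j};F^1_{p_j},\dots,F^k_{p_j}\big)\Big\}. \tag{4}$$

*Moreover, $\mathsf E_F\pi_N=\alpha$ for every $F\in V\cap\Theta$.*

For $z\in\Theta_0$, the proof of (4) uses only $\mathsf E_z\pi_N\le\alpha$. The other points of $V$ express the cost of exactness. The next section shows that, on the exponential scale, there is no further cost.

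## 4 Construction of the test

The main step concerns identically distributed observations.

**Theorem 2.** *Let $\mathfrak Y$ be a finite set, $P^1,\dots,P^k$ positive probability vectors on it, and $J_1,\dots,J_k$ real numbers. Assume that:*

*(i) $U\subset\{u\in\mathbb C^{\mathfrak Y}:\sum_xu(x)=1\}$ is an algebraic set containing a probability vector.*

*(ii) $\ell_\lambda(u;P^1,\dots,P^k)\ge\sum_i\lambda_iJ_i$ for all $u\in U$ and $\lambda\in[0,\infty)^k$.*

*Then for every $\vartheta\in(0,1)$, $\varepsilon>0$ and all large $n$, there is $\psi:\mathfrak Y^n\to[0,1]$ such that $\mathsf E_P\psi=\vartheta$ for every probability vector $P\in U$, and $\mathsf E_{P^i}\psi\le e^{-n(J_i-\varepsilon)}$ for all $i$.*

The function $\psi$ turns a block of data into a coin whose success probability is known exactly under the null hypothesis. We convert almost the whole MVC sample into identically distributed blocks and apply a binomial test to coins made from them. This gives the main result.

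**Theorem 3.** *Let $\mathcal A\subset\Theta$ and $J:\mathcal A\to[0,\infty)$. Assume that:*

*(i) $N^{-1}\sum_j\delta_{p_j}$ converges weakly to a measure $\nu$, and $\Gamma=\int pp^T\nu(dp)$ is nonsingular.*

*(ii) Either $\mathcal A\subset\Theta_+$, or $\nu$ has finite support and all $p_j$ belong to it.*

*Then the following statements are equivalent.*

*(a) Some sequence of similar tests attains $J$.*

*(b) Some sequence of similar unbiased tests attains $J$.*

*(c) For all $z\in V$, $k\ge1$, $F^1,\dots,F^k\in\mathcal A$ and $\lambda\in[0,\infty)^k$,*

$$\sum_i\lambda_iJ(F^i)\le\int\ell_\lambda(z_p;F^1_p,\dots,F^k_p)\,\nu(dp). \tag{5}$$

In particular, under these assumptions the best exponent of similar tests at one alternative is

$$J^*(F)=\inf_{z\in V}\ \inf_{\lambda>0}\ \frac1\lambda\int\log\sum_x\frac{|z_p(x)|^{1+\lambda}}{F_p(x)^{\lambda}}\ \nu(dp). \tag{6}$$

Restricting $z$ to $\Theta_0$ and letting $\lambda\to0$ gives Stein's exponent

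$$I(F)=\inf_{Q\in\Theta_0}\int\mathrm{KL}(Q_p\|F_p)\,\nu(dp)\ \ge\ J^*(F).$$

By the remark after Theorem 1, $I$ bounds the exponent of every sequence of tests of asymptotic level α.

**Theorem 4.** *Let assumption (i) of Theorem 3 hold. Each of the following is achieved by a single sequence of similar unbiased tests.*

*(I) A positive exponent at every $F\in\Theta_+\setminus V$.*

*(II) The exponent $I$ on all of $\Theta_+$, if the hypothesis is $F_1=\dots=F_M$.*

*(III) The exponent $I$ on a neighborhood of $F^0\in\Theta_0\cap\Theta_+$, if the hypothesis is (2), $T$ is polynomial, and the left side of (2), as a map on $\Theta$, has a differential of rank $L$ at $F^0$.*

## 5 Numerical examples

We take $N$ divisible by 12. In the first two examples every $p_j$ is $(1,0)$ or $(0,1)$, so there are two pure samples. The variance estimate of [4] is then nonnegative and bounded. If it vanishes while the estimate of $T$ does not, we count this as a rejection.

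**Example 1 (Continued).** Let the samples have equal sizes. Consider the alternatives $F^\theta$ with $F_1=(1,0,0)$ and $F_2=(0,\theta,1-\theta)$, where $0<\theta<1$. The sample means differ by at least 1, so the test of [4] has zero second-type error for large $N$. Also $I(F^\theta)=\infty$.

The only point of $V$ that gives a finite value in (6) is $z_1=(1,0,0)$, $z_2=(0,2,-1)$. Hence

$$J^*(F^\theta)=\inf_{\lambda>0}\frac1{2\lambda}\log\Big[2\Big(\frac2\theta\Big)^\lambda+\Big(\frac1{1-\theta}\Big)^\lambda\Big]=\frac12\log\max\Big\{\frac2\theta,\frac1{1-\theta}\Big\}.$$

Thus $J^*(F^{1/2})+J^*(F^{4/5})=\frac12\log20$. For these two alternatives and $\lambda_1=\lambda_2=t$, the right side of (5) equals $\frac12\log(3\cdot10^t)$. Letting $t\to\infty$, we see that every function attained by similar tests satisfies

$$J(F^{1/2})+J(F^{4/5})\le\tfrac12\log10.$$

So no sequence of similar tests has the best exponent at both alternatives.

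**Example 2 (Continued).** Here nonreal points of $V$ are needed. Let the sample sizes be $3N/4$ and $N/4$, with $F_1=(\frac12,0,\frac12)$ and $F_2=(\frac12,\frac12,0)$. The vectors $z_1=F_1$ and $z_2=(e^{i\pi/3},e^{-i\pi/3},0)$ both have variance 1, and $|z_2|=2F_2$. Letting $\lambda\to\infty$ in (4), we obtain for every similar test

$$\beta_N(F)\ge(1-\alpha)2^{-N/4},\qquad\text{so}\qquad J^*(F)\le\tfrac14\log2<0.174.$$

A real point of $V$ with a finite value in (6) has the form $z_1=(a,0,1-a)$, $z_2=(b,1-b,0)$, where $4a(1-a)=b(1-b)\le\frac14$. By Pinsker's inequality, $\mathrm{KL}(\hat z_1\|F_1)+\log\|z_1\|$ is at least $(2a-1)^2/2\ge\frac38$ if $a\in[0,1]$. Otherwise it is at least $\frac12\|z_1\|^{-2}+\log\|z_1\|\ge\frac12$. By (3), the infimum in (6) over real points is therefore at least $9/32>0.281$, and so is $I(F)$.

The test of [4] accepts only if the first sample variance is at most $\frac14+o(1)$. By Hoeffding's inequality its exponent is at least $9/32$. At this alternative it is exponentially better than every similar test.

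**Example 3 (Continued).** Let the concentrations $(1,0,0)$, $(0,\frac12,\frac12)$ and $(\frac14,0,\frac34)$ be equally frequent. Take $F_1=\delta_0$ and $F_2=F_3=\delta_1$. The only point of $V$ with a finite value in (6) is $z_1=z_2=\delta_0$, $z_3=2\delta_1-\delta_0$. It has $z_p=F_p$ in the first two groups and $|z_p|=2F_p$ in the third. Therefore

$$J^*(F)=\tfrac13\log2,\qquad I(F)=\infty.$$

**Example 4 (Continued).** For any concentrations and any $N$, every similar test has power exactly α whenever $\mu_1/\sigma_1=-\mu_2/\sigma_2$. So for a smooth nonpolynomial $T$, an exact level can rule out even consistency.

The strict inequality $J^*<I$ in Examples 1–3 does not depend on zero probabilities or pure samples. Mixing each $F_m$ with a fraction $\tau$ of the uniform distribution raises (6) by at most $-\log(1-\tau)$. For positive $F$, (6) is upper semicontinuous in $(F,\nu)$. Since $\Theta_0$ is compact, $I$ is lower semicontinuous everywhere. Hence $J^*<I$ on a nonempty open set of pairs $(F,\nu)$ with $F\in\Theta_+$. Comparing Example 3 with Theorem 4(II), we see that the loss for $F_1=F_2$ is caused by the untested third component.

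## 6 Concluding remarks

For finite $\mathfrak X$, and under the assumptions of Theorem 3, the asymptotic level of [4] can be made exact at the cost described by (5). For a polynomial hypothesis, exponential consistency at positive alternatives is retained. No exponent is lost near regular positive null points, but the loss at distant alternatives can be strict.

Our tests are randomized, and one step of their construction is nonconstructive. We have not studied their power at contiguous alternatives. For infinite $\mathfrak X$, Theorem 1 applies to the restriction of a test to any finite subset, but we have no matching construction.

## A Appendix

**Proof of Theorem 1.** Put $\psi=1-\pi_N$, $Z(y)=\prod_jz_{p_j}(y_j)$ and $L_i(y)=\prod_jF^i_{p_j}(y_j)$. The sum $\sum_y\psi(y)Z(y)$ is a polynomial in $z$. It equals $1-\alpha$ on $\Theta_0$, and hence on $V$. This proves the last claim.

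We may assume that the sum in (4) is finite. Let $s_0=1/(1+|\lambda|)$ and $s_i=s_0\lambda_i$. Since $\psi\le\psi^{1-s_0}$, Hölder's inequality gives

$$1-\alpha\le\sum_y\psi|Z|\le\Big(\sum_{y:\,Z(y)\ne0}|Z|^{1+|\lambda|}\prod_iL_i^{-\lambda_i}\Big)^{s_0}\prod_i\Big(\sum_y\psi L_i\Big)^{s_i}.$$

The first sum on the right factorizes over $j$, and (4) follows. ∎

**Proof of Theorem 2.** It suffices to obtain the bound with $3\varepsilon$ in place of $\varepsilon$. We build a positive function $\chi_n$ whose null expectation is nearly 1. Then we correct it by a function that is pointwise much smaller than $\chi_n$.

Let $r=|\mathfrak Y|$, and let $\Delta$ be the simplex of probability vectors on $\mathfrak Y$. For any complex $u$, write $\mathsf E_uf=\sum_{y\in\mathfrak Y^n}f(y)\prod_lu(y_l)$. Let $Q_y$ be the type (empirical distribution) of $y$. We use three standard counts [3, Ch. 2]:

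- There are at most $(n+1)^r$ types.
- The number of words of type $Q$ lies between $(n+1)^{-r}e^{nH(Q)}$ and $e^{nH(Q)}$.
- Given $y$ and a joint type $\Pi$ with first marginal $Q_y$, at least $(n+1)^{-r^2}e^{n(H(\Pi)-H(Q_y))}$ words $y'$ have joint type $\Pi$ with $y$.

*Step 1: a weight.* Put $J_i'=J_i-\varepsilon$ and

$$\kappa(Q)=\max\big\{0,\max_i[J_i'-\mathrm{KL}(Q\|P^i)]\big\},\qquad w_n(y)=e^{-n\kappa(Q_y)}.$$

The function $h=H-\kappa$ is continuous and concave, because

$$h(Q)=\min_{s\ge0,\ |s|\le1}\Big\{(1-|s|)H(Q)-\sum_is_i\Big(J_i'+\sum_xQ(x)\log P^i(x)\Big)\Big\}.$$

For nonzero $v\ge0$, let $\Phi(v)=\max_Q\{h(Q)+\sum_xQ(x)\log v(x)\}$, the maximum being over $Q\in\Delta$ supported on the support of $v$. The function $\Phi$ is nondecreasing, $\Phi(tv)=\Phi(v)+\log t$, and

$$\mathsf E_vw_n\le(n+1)^re^{n\Phi(v)},\qquad\Phi(P^i)\le-J_i'. \tag{7}$$

By the minimax theorem we may exchange the maximum over $Q$ and the minimum over $s$. Maximizing over $Q$ and substituting $\lambda=s/(1-|s|)$, we get for $u\in U$

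$$\Phi(|u|)=\inf_{\lambda\ge0}\frac{\ell_\lambda(u;P^1,\dots,P^k)-\sum_i\lambda_iJ_i'}{1+|\lambda|}.$$

By (ii), the fraction is at least $\varepsilon|s|$. By (3), it is at least $\log\|u\|-|s|\max_i|J_i'|$. Eliminating $|s|$ gives

$$\Phi(|u|)\ge c_0\log\|u\|\quad(u\in U),\qquad c_0=\frac{\varepsilon}{\varepsilon+\max_i|J_i'|}. \tag{8}$$

For $u\in U\cap\Delta$, assumption (ii) with $\lambda\to0$ along the $i$th axis gives $\mathrm{KL}(u\|P^i)\ge J_i$. So there is $\rho>0$ such that $\kappa=0$ within $\|\cdot\|$-distance $3\rho$ of $U\cap\Delta$.

A point of $U$ has norm 1 only if it lies in $\Delta$. By compactness, there is $\delta>0$ such that $\hat u$ is within $\rho$ of $U\cap\Delta$ whenever $u\in U$ and $\|u\|\le1+\delta$. We also require $(1+\delta)e^{-\rho^2/2}<1$.

*Step 2: smoothing.* Consider the Markov kernel $A(x,x')=(1-\eta)\mathbf 1\{x=x'\}+\eta/r$, and write $(Au)(x')=\sum_xu(x)A(x,x')$. Choose $\eta>0$ so small that

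$$2\eta\le\rho,\qquad(1+\delta)e^{-\rho^2/2}<1-\eta,\qquad(1-\eta)(1+\delta)^{c_0}>1,\qquad AP^i\le e^\varepsilon P^i\ \text{ for all }i.$$

Define

$$\chi_n(y)=\sum_{y'}w_n(y')\prod_lA(y_l,y_l'),\qquad f_n(u)=\mathsf E_u(1-\chi_n),\qquad G(u)=e^{\Phi(A|u|)},$$

with $G(0)=0$. Then $0<\chi_n\le1$ and $\mathsf E_u\chi_n=\mathsf E_{Au}w_n$. By (8), $G(u)\ge(1-\eta)\|u\|^{c_0}$ on $U$. We claim that for some $c>0$ and all large $n$,

$$|f_n(u)|\le e^{-2cn}G(u)^n,\qquad u\in U. \tag{9}$$

Suppose first that $\|u\|\le1+\delta$. Then $A\hat u$ is within $2\rho$ of $U\cap\Delta$, so $w_n(y')<1$ implies $\|Q_{y'}-A\hat u\|>\rho$. The type counts and Pinsker's inequality give

$$|f_n(u)|\le\|u\|^n\,\mathsf E_{A\hat u}(1-w_n)\le(n+1)^r(1+\delta)^ne^{-n\rho^2/2}.$$

Since $G(u)\ge1-\eta$, this proves (9) for such $u$.

Now let $\|u\|>1+\delta$. The entries of $u$ sum to 1, and the entries of $A|u|$ are at most $\|u\|$. Hence, entrywise,

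$$|Au|\le A|u|-\frac\eta r(\|u\|-1)\le(1-c_1)A|u|,\qquad c_1=\frac{\eta\delta}{r(1+\delta)}.$$

By (7),

$$|f_n(u)|=|1-\mathsf E_{Au}w_n|\le1+(n+1)^r(1-c_1)^nG(u)^n.$$

Since $G(u)\ge(1-\eta)(1+\delta)^{c_0}>1$, the claim follows.

*Step 3: extension.* Let $W$ be the closure of $\{tu:t\in\mathbb C,\ u\in U\}$. It is an algebraic cone, being the closure of a constructible cone. The function $G$ is continuous, absolutely homogeneous and comparable to $\|u\|$. The polynomial $f_n$ is homogeneous of degree $n$. Thus (9) holds on $W$.

The function $\log G(e^{t_1},\dots,e^{t_r})$ is convex in $t\in\mathbb R^r$, as a maximum of convex functions. So $\Omega=\{G<1\}$ is a bounded, logarithmically convex, complete Reinhardt domain, and hence a domain of holomorphy [7, §2.5].

We use two classical facts [5, Chs. V and VIII]. The holomorphic functions on the analytic set $W\cap\Omega$ form a Fréchet space under locally uniform convergence. By Cartan's theorem, each of them is the restriction of a holomorphic function on $\Omega$. The open mapping theorem then provides a constant $C$ with the following property: every holomorphic function bounded by 1 on $W\cap\Omega$ has an extension bounded by $C$ on the compact set $\{G\le e^{-c}\}$.

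Apply this to $e^{2cn}f_n$, and take the homogeneous part of degree $n$ of the extension. That part is obtained by averaging over the rotations $u\mapsto e^{it}u$ against $e^{-int}$. The averaging preserves both the bound and the values on $W$. We obtain a homogeneous polynomial $\tilde f_n$ of degree $n$ with

$$\tilde f_n=f_n\ \text{ on }W,\qquad|\tilde f_n(u)|\le Ce^{-cn}G(u)^n\ \text{ on }\mathbb C^{\mathfrak Y}.$$

Write $\tilde f_n(u)=\mathsf E_u\zeta_n$, where $\zeta_n(y)$ depends only on $Q_y$. Cauchy's inequalities for the coefficients give

$$|\zeta_n(y)|\le C(n+1)^re^{-cn}\exp\{n[\tilde h(Q_y)-H(Q_y)]\}, \tag{10}$$

where $\tilde h(Q)=\inf_{v>0}\{\Phi(Av)-\sum_xQ(x)\log v(x)\}$.

*Step 4: comparison with $\chi_n$.* For a distribution $\Pi$ on $\mathfrak Y^2$ with marginals $\Pi_1,\Pi_2$, put

$$B(\Pi)=[H(\Pi)-H(\Pi_2)]+h(\Pi_2)+\sum_{x,x'}\Pi(x,x')\log A(x,x').$$

Conditional entropy is concave, so $B$ is concave and continuous. Therefore $h_1(Q)=\max\{B(\Pi):\Pi_1=Q\}$ is concave and upper semicontinuous.

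Let $v>0$. Maximizing first over the conditional law of $x$ given $x'$, we find

$$\max_Q\Big\{h_1(Q)+\sum_xQ(x)\log v(x)\Big\}=\max_{\Pi_2}\Big\{h(\Pi_2)+\sum_{x'}\Pi_2(x')\log(Av)(x')\Big\}=\Phi(Av).$$

By Fenchel–Moreau duality, $h_1=\tilde h$.

Given $y$, take $\Pi$ attaining $h_1(Q_y)$. Round its entries by at most $1/n$ to get a joint type with the same first marginal. In the sum defining $\chi_n(y)$, keep only the words of this joint type. The third type count and the uniform continuity of $B$ give

$$\chi_n(y)\ge\exp\{n[\tilde h(Q_y)-H(Q_y)]-o(n)\}$$

uniformly in $y$. With (10), this shows that $\max_y|\zeta_n(y)|/\chi_n(y)\to0$.

For large $n$, the function $\psi=\vartheta(\chi_n+\operatorname{Re}\zeta_n)$ thus satisfies $0\le\psi\le\chi_n\le1$. For $P\in U\cap\Delta$, we have $\mathsf E_P\psi=\vartheta(\mathsf E_P\chi_n+f_n(P))=\vartheta$. Finally, (7) and the choice of $\eta$ give

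$$\mathsf E_{P^i}\psi\le\mathsf E_{AP^i}w_n\le(n+1)^re^{-n(J_i-2\varepsilon)}.$$

This completes the proof. ∎

**Proof of Theorem 3.** Clearly (b) implies (a). Under (i) and (ii), the average over $j$ of the terms in (4) converges to the integral in (5). So (a) implies (c).

Assume (c). Until the last step, fix $F^1,\dots,F^k\in\mathcal A$, $J_i=J(F^i)$ and $\varepsilon\in(0,1/4)$.

*Step 1: stability of (5).* Let $\nu_n\to\nu$ weakly and $F^{i,n}\to F^i$. We show that, for large $n$, (5) holds for $\nu_n$ and $F^{i,n}$ with $J_i-\varepsilon$ in place of $J_i$, for all $z$ and $\lambda$.

Write $\lambda=tw$ with $t>0$ and $|w|=1$. Then

$$t^{-1}\ell_\lambda(z_p;F_p^1,\dots,F_p^k)=(1+1/t)\log\|z_p\|+D_t,\qquad D_t=t^{-1}\ell_{tw}(\hat z_p;F_p^1,\dots,F_p^k).$$

The quantity $D_t$ is nondecreasing in $t$. As $t\downarrow0$, it tends to $D_0=\sum_iw_i\mathrm{KL}(\hat z_p\|F_p^i)\ge0$. For fixed $t\ge0$, it is jointly lower semicontinuous in $(p,z,w,F^1,\dots,F^k)$.

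Put $b(z,\nu)=\int\log\|z_p\|\,d\nu$. If $z_n\in V$ and $z_n\to\infty$, then $b(z_n,\nu_n)\to\infty$. Indeed, along a subsequence the normalized $z_n$ converge to some $z^*\ne0$. Since $\Gamma$ is nonsingular, $\|z_p^*\|$ is bounded away from zero on an open set of positive $\nu$-measure. Outside this set the integrand is nonnegative.

Suppose that the assertion fails for infinitely many $n$, at points $(z_n,t_n,w_n)$. Then the $z_n$ are bounded. Passing to a subsequence, let $z_n\to z\in V$, $w_n\to w$ and $t_n\to t\in[0,\infty]$.

If $t>0$, then for every $s\in(0,t)$ the portmanteau theorem gives

$$(1+1/t)\,b(z,\nu)+\int D_s\,d\nu\le\sum_iw_iJ_i-\varepsilon.$$

This contradicts (5) at $\lambda=sw$ when $1/s$ is close to $1/t$.

If $t=0$, we get $b(z,\nu)=0$ and $\int D_0\,d\nu\le\sum_iw_iJ_i-\varepsilon$. By (ii), $\int D_1\,d\nu$ is then finite, so $\int D_s\,d\nu\to\int D_0\,d\nu$ as $s\downarrow0$. This contradicts (5) for small $s$.

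*Step 2: a finite design.* Choose linearly independent $v_1,\dots,v_M$ in the support of $\nu$, and let $v^\circ$ be their average. There are disjoint open neighborhoods $O_m\ni v_m$ and $\rho_0>0$ with the following property. For any $v_m'\in O_m$, the convex hull of $v_1',\dots,v_M'$ contains every vector with sum 1 within $\rho_0$ of $v^\circ$. Put $c_2=\frac12\min_m\nu(O_m)>0$.

For $\tau\in(0,\varepsilon)$, partition the simplex of concentrations into finitely many $\nu$-continuity cells of diameter at most $\tau\rho_0$. Choose points $p_1',\dots,p_S'$, with repetitions allowed, so that their proportion in each cell differs from its $\nu$-measure by at most $\tau$ times that measure. Put

$$q_s=(1-\tau)p_s'+\tau v^\circ,\qquad\nu'=\frac1S\sum_s\delta_{q_s},\qquad\tilde F_m^i=(1-\tau)F_m^i+\frac{\tau}{|\mathfrak X|}.$$

As $\tau\to0$, we have $\nu'\to\nu$ and $\tilde F^i\to F^i$. Fix $\tau$ so small that Step 1 applies, the $q_s$ span $\mathbb R^M$, and

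$$2\tau^{c_2\varepsilon/2}\le e^{-\max_iJ_i}. \tag{11}$$

Let $\mathfrak Y=\mathfrak X^S$, $P^i=\bigotimes_s\tilde F^i_{q_s}$ and $U=\{\bigotimes_sz_{q_s}:z\in V\}$. Taking marginals recovers $z$ from $u=\bigotimes_sz_{q_s}$ by a linear map $\mathcal L$. So $U$ is algebraic, with equations $\mathcal Lu\in V$ and $u=\bigotimes_s(\mathcal Lu)_{q_s}$. Since $\ell_\lambda$ is additive over products, Theorem 2 applies with the numbers $S(J_i-\varepsilon)$.

*Step 3: a coin.* For a large integer $d$, let

$$\varphi(t)=\mathsf P\{d-\sqrt d\le\mathrm{Bin}(d,t)\le d-1\}.$$

Let $\vartheta\in(0,1)$ maximize $\varphi$, and write $\varphi(\vartheta)=1-\gamma$. Taking $t=1-1/(2\sqrt d)$ shows that $\gamma\to0$ as $d\to\infty$. Also $\varphi(t)\le2^dt^{d-\sqrt d}$.

Take a large $n$ and the function $\psi$ of Theorem 2 for this $\vartheta$. A *round* uses $d$ independent words of length $n$ from $\bigotimes_sF_{q_s}$. For each word $y$ it tosses a coin with head probability $\psi(y)$. The round succeeds if the number of heads lies in $[d-\sqrt d,d-1]$.

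The success probability is at most $1-\gamma$ for every $F$, with equality on $\Theta_0$. At $\tilde F^i$ it is at most

$$2^d\exp\{-(d-\sqrt d)\,nS(J_i-2\varepsilon)\}. \tag{12}$$

*Step 4: exact simulation of rounds.* In each intersection of a cell with $O_m$, set aside a fraction $\varepsilon$ of the observations, rounded down. These form the $m$th reserve. For large $N$, each reserve has at least $c_2\varepsilon N$ members.

Let $N'=\lfloor(1-3\varepsilon)N/(dnS)\rfloor$. Since $(1-3\varepsilon)(1+\tau)<1-\varepsilon$, for large $N$ every draw from $F_{q_s}$ needed in $N'$ rounds can be assigned its own unreserved observation $\xi_j$, with $p_j$ in the cell of $p_s'$. For this observation,

$$q_s=(1-\tau)p_j+\tau v,\qquad v=v^\circ+\frac{1-\tau}{\tau}(p_s'-p_j).$$

The vector $v$ is within $\rho_0$ of $v^\circ$. So it is a convex combination of the concentrations of the first unused members of the $M$ reserves.

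With probability $1-\tau$, output $\xi_j$. Otherwise output one of those $M$ members, chosen with the weights of the convex combination. Given all earlier choices and outputs, the new output has law $F_{q_s}$, whatever $F$ is.

Start a round only if every reserve has at least $dnS$ unused members. Otherwise replace the round by an artificial trial with success probability $1-\gamma$. For large $N$, an artificial trial occurs only after at least $c_2\varepsilon N/2$ uses of the reserves. By (11), this has probability at most

$$2^N\tau^{c_2\varepsilon N/2}\le e^{-N\max_iJ_i}.$$

Reject for small numbers of successes, using the randomized one-sided test of exact size α for $\mathrm{Bin}(N',1-\gamma)$. Each conditional success probability equals $1-\gamma$ on $\Theta_0$ and is at most $1-\gamma$ on $\Theta$. So the number of successes has this binomial law on $\Theta_0$ and is stochastically dominated by it on $\Theta$. The test is therefore similar and unbiased. For small $N$ we use $\pi_N\equiv\alpha$.

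For large $N$, acceptance requires at least $(1-2\gamma)N'$ successes. Apply (12) and a union bound over the at most $2^{N'}$ sets of successful rounds. At $\tilde F^i$, the probability of acceptance without artificial trials has exponent at least

$$(1-3\varepsilon)(1-2\gamma)(1-d^{-1/2})(J_i-2\varepsilon)-\frac{2\log2}{n}.$$

Moreover, $\beta_N(F^i)\le(1-\tau)^{-N}\beta_N(\tilde F^i)$. Taking $\varepsilon$ small and then $d$ and $n$ large, we attain exponents arbitrarily close to $J_1,\dots,J_k$ simultaneously.

*Step 5: all alternatives.* Choose a sequence $(F^i,J(F^i))$ dense in the graph of $J$. A diagonal choice among the tests of Step 4 attains $J(F^i)$ for every $i$. Given $F\in\mathcal A$ and $\varepsilon>0$, there is $i$ such that $F\le e^\varepsilon F^i$ entrywise and $J(F^i)\ge J(F)-\varepsilon$. Then $\beta_N(F)\le e^{\varepsilon N}\beta_N(F^i)$, so the same tests attain $J(F)$. ∎

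**Proof of Theorem 4.** For $z\in V$ and $F\in\Theta_+$, put

$$R(z,F)=\int\big[\log\|z_p\|+\mathrm{KL}(\hat z_p\|F_p)\big]\,\nu(dp).$$

By (3), the function $J_0(F)=\inf_{z\in V}R(z,F)$ satisfies (5). So it is attained on $\Theta_+$ by similar unbiased tests.

The function $R$ is continuous. By Step 1 above, it tends to infinity with $z$, uniformly in $F$. It vanishes only if $z_p=F_p$ for $\nu$-almost all $p$, that is, only if $z=F$. This proves (I).

In case (II), every $z\in V$ has $z_1=\dots=z_M$. Thus $\hat z_p=\hat z_1$ for all $p$, and $(\hat z_1,\dots,\hat z_1)\in\Theta_0$. Hence $J_0\ge I$.

For (III), fix a small $\delta>0$. Since $I(F)\to0$ as $F\to F^0$, the properties of $R$ give $R(z,F)\ge I(F)$ whenever $z$ is at distance at least $\delta$ from $F^0$ and $F$ is close enough to $F^0$.

It remains to consider $z=z'+iz''$ and $F$ within $\delta$ of $F^0$. Let $\omega$ be the Euclidean norm of $z''$, and write $T(z)$ for the left side of (2). Then $z'\in\Theta_+$, and

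$$0=\operatorname{Re}T(z)=T(z')+O(\omega^2).$$

By the implicit function theorem, there is $Q\in\Theta_0$ with $Q-z'=O(\omega^2)$.

The difference $|z_p(x)|-z_p'(x)$ lies between two positive constant multiples of $z_p''(x)^2$. Hence $\hat z_p=Q_p+O(\omega^2)$ uniformly in $p$. Since $\Gamma$ is nonsingular, we also get $\int\log\|z_p\|\,d\nu\ge c_3\omega^2$, where $c_3>0$ does not depend on $\delta$.

Between $Q_p$ and $\hat z_p$, the gradient of $\mathrm{KL}(\cdot\|F_p)$ along the simplex is $O(\delta)$. Therefore

$$R(z,F)\ge\int\mathrm{KL}(Q_p\|F_p)\,d\nu+(c_3-O(\delta))\,\omega^2\ge I(F)$$

for small $\delta$. ∎
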